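\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{On the parameters of a supercritical Galton--Watson process that can be estimated consistently or robustly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all parameters of the offspring law of a supercritical Galton--Watson process that can be estimated from the generation sizes. No moment is assumed to be finite. A parameter has an estimator that is consistent on survival if and only if it depends only on the mean, the variance and the lattice of the law and is of Baire class one for the weak topology. Replacing Baire class one by lower semicontinuity characterizes the existence of honest lower confidence bounds, and replacing it by continuity characterizes qualitative robustness. This frees Lockhart's non-existence theorem from moment conditions and supplies its converse, although typical laws with the same mean, variance and lattice generate processes that are mutually singular on survival. As applications, a function of a finite mean is estimable exactly when it is left-continuous, and only continuous functions of the mean have estimators as robust as the Lotka--Nagaev estimator.
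\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_{n,i}$, $n\in\N_0$, $i\in\N$, be independent random variables with a common law $\mu$ on $\N_0$, and consider the Galton--Watson process
\[
  Z_0:=1,\qquad Z_{n+1}:=\sum_{i=1}^{Z_n}X_{n,i}.
\]
Suppose that the offspring mean $m_\mu$ exceeds $1$ and that only the generation sizes are observed. The basic statistical question is what can be learned about $\mu$ from one surviving trajectory.

Two parameters are classical. The Lotka--Nagaev estimator $\widehat m_n=Z_n/Z_{n-1}$, set to $0$ after extinction, converges to a finite mean almost surely on survival; see \cite{Heyde1970,SSZ}. Consistent estimators of a finite variance go back to Heyde \cite{Heyde1974} and Dion \cite{Dion}. Lockhart \cite{Lockhart} showed, under moment conditions, that nothing else can be estimated consistently, apart from the lattice that carries $\mu$; see also \cite{Guttorp}. His theorem has been extended to processes with immigration \cite{WW} and recently, assuming finite third moments, to controlled branching processes \cite{BHK}. The method is to compare two laws with the same mean, variance and lattice. A quantitative central limit theorem makes their high convolution powers so close that the two processes cannot be told apart with certainty.

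Schuhmacher, Sturm and Z\"ahle \cite{SSZ} studied estimation on the much larger set of all supercritical laws with finite mean, equipped with the weak topology. They proved that $(\widehat m_n)$ is qualitatively robust on a subset if and only if that subset is locally uniformly integrating. This raises the question of which other parameters can be estimated on so large a set, and how robustly. The comparison of two laws no longer answers it, because heavy tails remain visible in arbitrarily large generations. In fact, we show that two laws with the same mean, variance and lattice can typically be told apart with certainty on survival, even if the variance is finite.

Our first result is that Lockhart's conclusion nevertheless holds under any moment condition, and under none: every consistently estimable parameter is a function of the mean, the variance and the lattice, where the first two may be infinite. Our second result says exactly which of these functions can be estimated. Consistent estimators correspond to parameters of Baire class one, honest lower confidence bounds to lower semicontinuous parameters, and robust estimators to continuous parameters. This holds on the set of all non-degenerate supercritical laws, and on every subset described in terms of mean, variance and lattice. To our knowledge, neither the moment-free non-existence theorem nor these characterizations were known.

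Topological criteria of this kind are well established for i.i.d.\ observations. We refer to Le Cam and Schwartz \cite{LS} and Dembo and Peres \cite{DP} for consistency, to Donoho \cite{Donoho} for one-sided inference, to Hampel \cite{Hampel} and Cuevas \cite{Cuevas} for robustness, and to \cite{GK,BSGM} for recent results on tests. The use of Baire category to rule out consistent procedures comes from this literature. Its positive results rest on the empirical measure, which has no counterpart here, since the generation sizes do not even allow us to estimate $\mu[\{0\}]$. We replace it by confidence sets that are valid uniformly over all offspring laws.

\section{Main results and discussion}\label{sec:main}

Let $\cS$ be the set of all probability measures $\mu$ on $\N_0$ that are not point masses and have mean $m_\mu\in(1,\infty]$. All topological notions refer to the weak topology, which is generated by the total variation distance $\dtv$. As an open subset of the space of all laws on $\N_0$, the space $\cS$ is Polish. We write $\pr^\mu$ for the underlying probability measure when the offspring law is $\mu$, and $q_\mu<1$ for the extinction probability.

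Let $\sigma_\mu^2\in(0,\infty]$ be the variance of $\mu$, understood to be $\infty$ whenever the second moment is infinite. The \emph{span} $d_\mu$ is the greatest common divisor of the differences of the atoms of $\mu$. The \emph{lattice} $\Lambda_\mu$ is the set of all $k\in\N_0$ that are congruent to the atoms modulo $d_\mu$. Put
\[
  \theta(\mu):=(m_\mu,\sigma_\mu^2,\Lambda_\mu).
\]
A \emph{parameter} on a set $\cN\subset\cS$ is any map $T:\cN\to\R$. An \emph{estimator} is a sequence $(\widehat T_n)$ in which $\widehat T_n$ is a real function of $(Z_0,\dots,Z_n)$. Like $\widehat m_n$, it is taken to be $0$ on $\{Z_n=0\}$.

\begin{definition}\label{def:est}
An estimator $(\widehat T_n)$ of a parameter $T$ on $\cN$ is called
\begin{itemize}
\item[(i)] weakly consistent if $\pr^\mu[|\widehat T_n-T(\mu)|>\eps,\,Z_n>0]\to0$ for all $\mu\in\cN$ and $\eps>0$, and strongly consistent if $\widehat T_n\to T(\mu)$ holds $\pr^\mu$-a.s.\ on survival for all $\mu\in\cN$;
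\item[(ii)] an honest lower bound if $\sup_{\mu\in\cN}\pr^\mu[\widehat T_n>T(\mu),\,Z_n>0]\to0$;
\item[(iii)] robust on $\cN'\subset\cN$ if the maps $\cN'\ni\mu\mapsto\pr^\mu\circ\widehat T_n^{-1}$, $n\in\N$, are equicontinuous with respect to $\dtv$ and the Prohorov metric.
\end{itemize}
\end{definition}

Part (iii) is the notion of robustness used in \cite{SSZ}. In (ii) we also allow the value $-\infty$. Replacing that value by $0$ does not affect consistency.

\begin{definition}\label{def:sets}
The level sets of $\theta$ in $\cS$ are called fibres. A parameter $T$ on $\cN$ is invariant if $T(\mu)$ depends only on $\theta(\mu)$. The set $\cN$ is saturated if it is a union of fibres. It is solid if, whenever $\mu,\nu\in\cN$ lie in the same fibre, $\cN$ contains every law $\eta$ in that fibre with $\eta\le2(\mu+\nu)$.
\end{definition}

\begin{remark}\label{rem:sets}
The sets $\cS$, $\cS^1:=\{\mu\in\cS:m_\mu<\infty\}$ and $\cS^2:=\{\mu\in\cS:\sigma^2_\mu<\infty\}$ are saturated. They remain so if we fix the lattice or bound the variance. Saturated sets are solid, and so is
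\[
  \Big\{\mu\in\cS:\int\psi\,d\mu<\infty\Big\}\qquad\text{for every }\psi:\N_0\to[0,\infty].
\]
Intersections of solid sets are solid. Thus solidity covers arbitrary moment conditions and restrictions of the support to a given set.
\end{remark}

We can now state the two main results.

\begin{theorem}\label{thm:nec}
Let $\cN\subset\cS$ be solid. Then every parameter on $\cN$ that has a weakly consistent estimator is invariant.
\end{theorem}

\begin{theorem}\label{thm:char}
Let $\cN\subset\cS$ be saturated and let $T$ be a parameter on $\cN$.
\begin{itemize}
\item[(i)] $T$ has a weakly consistent estimator if and only if it is invariant and of Baire class one, that is, a pointwise limit of continuous functions on $\cN$.
\item[(ii)] $T$ has a weakly consistent estimator that is an honest lower bound if and only if it is invariant and lower semicontinuous.
\item[(iii)] $T$ has a weakly consistent estimator that is robust on $\cN$ if and only if it is invariant and continuous.
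\end{itemize}
In each case the estimator can be chosen strongly consistent.
\end{theorem}

\begin{remark}\label{rem:tree}
A parameter that can be estimated consistently from the whole family tree is also of Baire class one, by the proof of Lemma~\ref{lem:nec}(i) below. Hence, on a saturated set, a parameter can be estimated from the generation sizes if and only if it is invariant and can be estimated from the family tree. This concerns the existence of estimators only. We make no claim about rates.
\end{remark}

\begin{example}\label{ex:heavy}
The laws with span $1$, a given finite mean and infinite variance form a single fibre. On this set only constant parameters can be estimated. The same is true of its subset with a finite moment of order $p\in(1,2)$, and of the set of all laws with span $1$ and infinite mean. In each of these models no non-constant feature of the law can be estimated, whether it concerns the small family sizes, the extinction probability or the tail.
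\end{example}

\begin{example}\label{ex:lsc}
By Fatou's lemma, $m_\mu$ and $\sigma_\mu^2=\frac12\iint(x-y)^2\,\mu(dx)\mu(dy)$ are lower semicontinuous maps into $[0,\infty]$. So $\arctan m_\mu$ and $\arctan\sigma^2_\mu$ have strongly consistent honest lower bounds on all of $\cS$.

The hypothesis $H=\{\mu\in\cS^1:\sigma_\mu^2\le m_\mu\}$ of no overdispersion is closed in $\cS$. Indeed, a convergent sequence in $H$ has bounded means by Chebyshev's inequality, hence bounded second moments, so that its means converge to the mean of the limit. Applying Theorem~\ref{thm:char}(ii) to the indicator of $\cS\setminus H$ gives a test whose level tends to $0$ uniformly on $H$ and which detects every alternative on survival. In contrast, one cannot decide whether the variance is finite, since the indicator of $\cS^2$ has no point of continuity in $\cS$.
\end{example}

For functions of one moment the criterion takes a simple and asymmetric form.

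\begin{corollary}\label{cor:left}
For $g:(1,\infty)\to\R$, the parameter $g(m_\mu)$ has a weakly consistent estimator on $\cS^1$ if and only if $g$ is left-continuous. For $h:(0,\infty)\to\R$, the parameter $h(\sigma_\mu^2)$ has a weakly consistent estimator on $\cS^2$ if and only if $h$ is left-continuous.
\end{corollary}

For instance, on $\cS^1$ one can decide whether $m_\mu>2$, but not whether $m_\mu\ge2$. This is a one-sided relative of the results of \cite{DP} on testing the mean of an i.i.d.\ sample. The next corollary shows that the mean and the Lotka--Nagaev estimator have a distinguished place in robust estimation.

\begin{corollary}\label{cor:robust}
(i) If $\cN$ is saturated and $T$ has a weakly consistent estimator that is robust on $\cN$, then $T(\mu)$ depends only on $m_\mu$ and $\Lambda_\mu$.

(ii) A parameter $T$ on $\cS^1$ has a weakly consistent estimator that is robust on every subset on which $(\widehat m_n)$ is robust if and only if $T(\mu)=g(m_\mu)$ with $g$ continuous. In that case one may use $g(\widehat m_n)$, with $g:=0$ on $[0,1]$.
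\end{corollary}

We close this section with an outline of the proofs. Changing finitely many weights of $\mu$ while preserving the lattice and the moments of order at most two cannot be detected with certainty, however heavy the tail (Lemma~\ref{lem:coupling}). Such changes do not connect two laws with different tails. They do, however, lead from either law to a dense subset of one and the same Polish space (Lemma~\ref{lem:dense}). An estimable parameter has a point of continuity in that space, and Theorem~\ref{thm:nec} follows.

For Theorem~\ref{thm:char}, write $[U]$ for the union of all fibres that meet a set $U\subset\cS$. We show that for every open $U$ the generation sizes eventually reveal whether $\mu\in[U]$. Lemma~\ref{lem:approx} gives conditions on mean, variance and lattice that ensure membership in $[U]$, and Section~\ref{sec:conf} constructs confidence sets that verify these conditions. In Section~\ref{sec:proofs} the estimators are built from these sets. Section~\ref{sec:sing} shows that Theorem~\ref{thm:nec} fails for typical two-point subsets of a fibre.

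\section{Auxiliary lemmas about offspring laws}\label{sec:aux}

We abbreviate $\mu[\{k\}]$ to $\mu(k)$ and write $\|\cdot\|$ for the $\ell^1$-norm of a signed measure. Let $\cF_k:=\sigma(Z_0,\dots,Z_k)$ and $R_k:=\widehat m_{k+1}$, so that $R_k=Z_{k+1}/Z_k$ if $Z_k>0$. We use three standard facts from \cite{Kechris}: a $G_\delta$ subset of a Polish space is Polish, Baire's category theorem holds in Polish spaces, and a function of Baire class one on a non-empty Polish space has a point of continuity.

\begin{lemma}\label{lem:basic}
(i) Every fibre is a Polish space.

(ii) For each $n$, the law of $(Z_0,\dots,Z_n)$ depends continuously on $\mu$ in total variation.

(iii) If $\mu_i\to\mu$ in $\cS$ and $n_i\to\infty$, then $q_{\mu_i}\to q_\mu$ and $\pr^{\mu_i}[Z_{n_i}=0]\to q_\mu$.

(iv) Let $\mu\in\cS$ and $1<\varrho<m_\mu$. For the process started with $z$ individuals, the probability that $R_k\ge\varrho$ for all $k$ tends to $1$ as $z\to\infty$. Moreover, $\liminf_kR_k\ge m_\mu$ holds $\pr^\mu$-a.s.\ on survival.
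\end{lemma}

For finite means, (ii) and (iii) follow from Lemmas 3.5 and 3.4 of \cite{SSZ}.

\begin{proof}
(i) Level sets of the lower semicontinuous maps $m_\mu$ and $\sigma^2_\mu$ are $G_\delta$. For a lattice $\Lambda$, the set $\{\mu:\Lambda_\mu\subset\Lambda\}$ is closed. The set $\{\mu:\Lambda_\mu\supset\Lambda\}$ is open, because finitely many atoms of $\mu$ already generate $\Lambda_\mu$.

(ii) The probability of a finite path is a polynomial in finitely many of the weights $\mu(k)$. Apply Scheff\'e's lemma.

(iii) Let $f_\mu$ be the generating function of $\mu$. For $s\in(q_\mu,1)$ we have $f_\mu(s)<s$. Hence $f_{\mu_i}(s)<s$, and so $q_{\mu_i}\le s$, for large $i$. On the other hand, $q_{\mu_i}\ge\pr^{\mu_i}[Z_{n_i}=0]\ge\pr^{\mu_i}[Z_N=0]$ for fixed $N$ and large $i$. Use (ii) and let $N\to\infty$.

(iv) For small $t>0$ we have $\beta:=\int e^{-t(x-\varrho)}\mu(dx)<1$. Markov's inequality gives $\mu^{*z}[[0,\varrho z)]\le\beta^z$. Considering the first $k$ with $R_k<\varrho$, we see that such a $k$ exists with probability at most $\sum_k\beta^{z\varrho^k}$, which tends to $0$. Since $Z_n\to\infty$ a.s.\ on survival \cite[Section I.5]{AN}, the second claim follows from the strong Markov property.
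\end{proof}

For a finitely supported signed measure $\kappa$ put $M(\kappa):=\sum_k(1,k,k^2)\kappa(k)\in\R^3$. We call $\nu\in\cS$ a \emph{modification} of $\mu\in\cS$ if $\mu\ll\nu$, $\Lambda_\nu=\Lambda_\mu$, the difference $\nu-\mu$ has finite support, and $M(\nu-\mu)=0$. A modification of $\mu$ lies in the fibre of $\mu$.

\begin{lemma}\label{lem:coupling}
Let $\nu$ be a modification of $\mu$. Then the two Galton--Watson processes can be coupled so that, with positive probability, they survive and agree at all times.
\end{lemma}

\begin{proof}
Put $d:=d_\mu$ and $\Delta:=\delta_0-\delta_d$. Constants $C$ may depend on $\mu$ and $\nu$. We first recall the proof of the standard smoothing bound (cf.\ \cite{Lindvall})
\begin{equation}\label{eq:smooth}
  \|\Delta*\lambda^{*j}\|\le C(j+1)^{-1/2},\qquad\lambda\in\{\mu,\nu\},\ j\in\N_0 .
\end{equation}
Since $d$ is a sum of differences of atoms of $\lambda$, some power $\lambda^{*j_0}$ has two atoms at distance $d$. It therefore contains a translate of $\beta:=(\delta_0+\delta_d)/2$ as a mixture component, with some weight $p\in(0,1)$. By unimodality of the binomial weights,
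\[
  \|\Delta*\beta^{*N}\|=2\binom{N}{\lfloor N/2\rfloor}2^{-N}\le2(N+1)^{-1/2}.
\]
If $N$ is binomial with parameters $i$ and $p$, then $\ex[(N+1)^{-1}]\le((i+1)p)^{-1}$. Hence $\|\Delta*\lambda^{*ij_0}\|\le2((i+1)p)^{-1/2}$. Further convolutions do not increase the norm, and \eqref{eq:smooth} follows.

The generating function of $\nu-\mu$ has the form $s^rP(s^d)$, where the polynomial $P$ has a triple zero at $1$. Thus $\nu-\mu=\kappa*\Delta^{*3}$ with $\kappa$ finitely supported, and
\[
  \nu^{*z}-\mu^{*z}=\kappa*\sum_{j=0}^{z-1}\Delta^{*3}*\nu^{*j}*\mu^{*(z-1-j)} .
\]
In each summand one of the two exponents is at least $(z-1)/2$. Split that power into three nearly equal parts and apply \eqref{eq:smooth} to each. This gives
\[
  \dtv(\mu^{*z},\nu^{*z})\le Cz\cdot z^{-3/2}=Cz^{-1/2}.
\]

Now start both processes with $z$ individuals, and couple their transitions maximally as long as they agree. Fix $\varrho\in(1,m_\mu)$. The probability that the $\mu$-process has $R_k\ge\varrho$ for all $k$ and that the processes nevertheless separate is at most $\sum_kC(z\varrho^k)^{-1/2}$. By Lemma~\ref{lem:basic}(iv), they survive and agree forever with positive probability whenever $z$ is large. Finally, some finite path from $1$ to such a state $z$ has positive probability under $\pr^\mu$, and then also under $\pr^\nu$ because $\mu\ll\nu$. Run the processes independently for the length of this path and use the above coupling afterwards.
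\end{proof}

\begin{lemma}\label{lem:dense}
Let $\mu\ne\nu$ lie in a fibre $F$, and let $K:=\{\eta\in F:\eta\le2(\mu+\nu)\}$. Then the modifications of $\mu$ that belong to $K$ are dense in $K$.
\end{lemma}

\begin{proof}
Fibres are convex, so $\lambda:=(\mu+\nu)/2\in K$. A law on two given points is determined by its mean. Hence $\lambda$ has at least three atoms, and we fix a set $I$ of three of them. By Vandermonde's determinant, $M$ maps the signed measures on $I$ bijectively onto $\R^3$.

Let $\eta\in K$ be the law to be approximated. After mixing it with a small multiple of $\lambda$, we may assume that $\eps\lambda\le\eta\le(4-\eps)\lambda$ for some $\eps>0$. Let $E\subset\R^3$ be spanned by the coordinate directions $j\in\{0,1,2\}$ for which $\sum_kk^j\mu(k)=\infty$. For $L>\max I$ write
\[
  M\big((\eta-\mu)|_{[0,L]}\big)=D_L'+D_L'',\qquad D_L'\in E,\quad D_L''\in E^\perp .
\]
The finite moments of order at most two of $\eta$ and $\mu$ agree, so $D_L''\to0$ as $L\to\infty$.

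We compensate for $D'_L$ in the tail of $\mu$. Let $A_L$ be the convex set of all $M(\kappa)$, where $\kappa$ is finitely supported in $(L,\infty)$ and $|\kappa|\le\mu/2$. For $y\in\R^3$,
\[
  \sup_{x\in A_L}\langle x,y\rangle=\frac12\sum_{k>L}|y_0+y_1k+y_2k^2|\,\mu(k).
\]
This is non-negative, and it is infinite unless $y\in E^\perp$. So no point of $E$ can be strictly separated from $A_L$, which means that $E\subset\overline{A_L}$. Choose such a measure $\kappa_L$ with $|M(\kappa_L)+D_L'|\le1/L$. Let $\kappa_L'$ be the signed measure on $I$ with $M(\kappa_L')=-M(\kappa_L)-D_L'-D_L''$. Then $\|\kappa_L'\|\to0$. Put
\[
  \eta_L:=\eta|_{[0,L]}+\mu|_{(L,\infty)}+\kappa_L+\kappa_L' .
\]
The difference $\eta_L-\mu$ has finite support and $M(\eta_L-\mu)=0$. For large $L$ we have $\eps\lambda/2\le\eta_L\le4\lambda$ on $[0,L]$, and $\mu/2\le\eta_L\le3\lambda$ on $(L,\infty)$. Hence $\eta_L$ is a probability measure with $\mu\ll\eta_L\ll\lambda$. It is thus a modification of $\mu$ in $K$, and $\eta_L\to\eta$.
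\end{proof}

From now on we work with $w_\mu:=\sigma_\mu^2/m_\mu^2$ in place of the variance, where $w_\mu:=\infty$ if $\sigma_\mu^2=\infty$. The next lemma describes fibres that pass close to a given law.

\begin{lemma}\label{lem:approx}
Let $U\subset\cS$ be open and $\mu\in[U]$. Let $\nu_n\in\cS$ satisfy $\Lambda_{\nu_n}\supset\Lambda_\mu$ and $(m_{\nu_n},w_{\nu_n})\to(m',w')\in[0,\infty]^2$, where
\[
  \text{(a)}\quad m'=m_\mu,\ \ w_\mu\le w'<\infty,\qquad\text{or}\qquad\text{(b)}\quad m'\ge m_\mu,\ \ w'=\infty .
\]
Then $\nu_n\in[U]$ for all large $n$.
\end{lemma}

\begin{proof}
The hypotheses depend only on the fibre of $\mu$, so we may assume $\mu\in U$. Only finitely many lattices contain $\Lambda_\mu$, so we may also assume that all $\nu_n$ have the same lattice $\Lambda=\{r,r+d,\dots\}$. Fix a small $\eps>0$. It suffices to find, for large $n$, a law $\eta_n$ on $\Lambda$ with $\dtv(\eta_n,\mu)\le2\eps$ and with the same first two moments $(x_n,y_n)$ as $\nu_n$. Indeed, $(1-\eps)\eta_n+\eps\nu_n$ then lies in the fibre of $\nu_n$ and within $3\eps$ of $\mu$.

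Let $\phi$ be the piecewise linear interpolation of $k\mapsto k^2$ on $\Lambda$, so that $x^2\le\phi(x)\le x^2+d^2/4$. For $r<x<\infty$, the laws on $\Lambda$ with mean $x$ form a convex set. Their smallest second moment is $\phi(x)$, and arbitrarily large finite second moments as well as infinite ones occur. Thus every pair $(x,y)$ with $r<x<\infty$ and $\phi(x)\le y\le\infty$ is \emph{feasible}, meaning that it consists of the first two moments of a law on $\Lambda$. The pair $(\infty,\infty)$ is feasible too.

Let $\lambda$ be a law on $\Lambda$ with finite first two moments $(x,y)$ and $\dtv(\lambda,\mu)\le\eps$. We can take $\eta_n=(1-\eps)\lambda+\eps\pi_n$ for a suitable law $\pi_n$, provided that
\[
  (\tilde x_n,\tilde y_n):=\Big(x+\frac{x_n-x}{\eps},\ y+\frac{y_n-y}{\eps}\Big)
\]
is feasible.

In case (a) take $\lambda=\mu$. Then $\tilde x_n\to x>r$ and $\tilde y_n\to\tilde y\ge y\ge\phi(x)$. If $\tilde y>\phi(x)$, the pair is feasible for large $n$. Otherwise $y_n\to y=\phi(x)$. Choose $a\in\Lambda$ with $a\le x\le a+d$. The function $(k-a)(k-a-d)$ is non-negative on $\Lambda$, its $\mu$-integral is $y-\phi(x)=0$, and its $\nu_n$-integral tends to $0$. So $\mu$ is carried by $\{a,a+d\}$ and $\nu_n[\{a,a+d\}]\to1$. As the means converge and the second moments are bounded, $\nu_n\to\mu$, and we take $\eta_n=\nu_n$.

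In case (b) take $\lambda=\mu[\,\cdot\,|[0,L]]$ with $L$ large. Then $r<x\le m_\mu\le m'$, so $\liminf_n\tilde x_n\ge x>r$. This gives feasibility for all large $n$ with $y_n=\infty$. For the other $n$ we have $\tilde x_n\le x_n/\eps$ and $\tilde y_n\ge(y_n-y)/\eps$, while $x_n>1$ and $y_n/x_n^2\to\infty$. Hence $\tilde y_n\ge\tilde x_n^2+d^2/4$ for large $n$, and the pair is again feasible.
\end{proof}

The last lemma of this section takes the place of the central limit theorem when the variance is infinite. It requires no regularity of the tail.

\begin{lemma}\label{lem:lower}
Let $X,X_1,X_2,\dots$ be i.i.d.\ with law $\mu\in\cS$, where $\sigma^2_\mu=\infty$. For $z\in\N$ let $L_z$ be the least $L\in\N_0$ with $\pr[X>L]\le1/z$, and let $a_z$ and $b_z$ be the mean and the standard deviation of $X\wedge L_z$. Then $b_z/a_z\to\infty$, and there is a $\gamma>0$ such that
\[
  \pr\Big[\frac1z\sum_{i=1}^zX_i\le a_z-\frac{2\gamma b_z}{\sqrt z}\Big]\ge\gamma^2\qquad\text{for all large }z.
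\]
\end{lemma}

\begin{proof}
Put $Y:=X\wedge L_z$. We have $L_z\to\infty$ and $\ex[Y^2]\to\infty$. For each fixed $c$, the Cauchy--Schwarz inequality gives $a_z\le c+(\pr[X>c]\,\ex[Y^2])^{1/2}$. Hence $a_z^2/\ex[Y^2]\to0$, which is the first claim.

Let $k_0$ be the smallest atom of $\mu$, and let $z\ge2$ be so large that $L_z>k_0$. Since $\pr[Y=L_z]>1/z$, the formula for the variance in Example~\ref{ex:lsc} yields $b_z^2\ge\mu(k_0)(L_z-k_0)^2/z$. Therefore
\[
  \ex[(Y-a_z)^4]\le(L_z-k_0)^2b_z^2\le zb_z^4/\mu(k_0).
\]
The standardized sum $\zeta:=\sum_{i\le z}(X_i\wedge L_z-a_z)/(b_z\sqrt z)$ thus satisfies $\ex[\zeta^4]\le B:=3+1/\mu(k_0)$. By H\"older's inequality, $\ex[\zeta^-]=\frac12\ex|\zeta|\ge\frac12B^{-1/2}=:4\gamma$. Since also $\ex[\zeta^-]\le2\gamma+\pr[\zeta\le-2\gamma]^{1/2}$, we obtain $\pr[\zeta\le-2\gamma]\ge4\gamma^2$.

The event $\{\max_{i\le z}X_i\le L_z\}$ has probability at least $(1-1/z)^z\ge1/4$. Both this event and $\{\zeta\le-2\gamma\}$ are decreasing in the independent variables $X_i$, so they are positively correlated by Harris' inequality \cite{Harris}. Their intersection has probability at least $\gamma^2$ and is contained in the event in the statement.
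\end{proof}

\section{Uniformly valid confidence sets}\label{sec:conf}

For $c\in(0,\infty)$ define
\[
  \xi_k(c):=\sqrt{Z_k}\,\Big(1-\frac{R_k}{c}\Big),\qquad
  Q_n(c):=\frac1n\sum_{k=n}^{2n-1}\big(\xi_k(c)^2\wedge n^{1/8}\big).
\]
If $Z_{3n+1}=0$, put $\widehat C_n:=\cS$. Otherwise let $\widehat C_n$ be the set of all $\nu\in\cS$ such that
\begin{itemize}
\item[(C1)] $Z_1\in\Lambda_\nu$, and $d_\nu$ divides $Z_{k+1}-Z_1Z_k$ for $k=1,\dots,n$;
\item[(C2)] $\min_{n\le k<2n}R_k\le(1+n^{-1/2})\,m_\nu$;
\item[(C3)] if $w_\nu<\infty$, then $\xi_{3n}(m_\nu)^2\le n^2w_\nu$ and $Q_n(m_\nu)\le w_\nu+n^{-1/4}$.
\end{itemize}
The set $\widehat C_n$ depends only on $(Z_0,\dots,Z_{3n+1})$. This vector takes countably many values, so no questions of measurability arise.

\begin{theorem}\label{thm:conf}
(i) For all $\mu\in\cS$ and $n\in\N$,
\[
  \pr^\mu[\mu\notin\widehat C_n]\le\alpha_n:=(1+n^{-1/2})^{-n}+n^{-2}+\exp(-n^{1/4}/2).
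\]
Since $\sum_n\alpha_n<\infty$, it follows that $\pr^\mu$-a.s.\ $\mu\in\widehat C_n$ for all large $n$.

(ii) Let $U\subset\cS$ be open and $\mu\in[U]$. Then, $\pr^\mu$-a.s.\ on survival, $\widehat C_n\subset[U]$ for all large $n$.
\end{theorem}

\begin{proof}
Write $m,w,d$ for $m_\mu,w_\mu,d_\mu$.

(i) Every $X_{k,i}$ is congruent to $Z_1$ modulo $d$, so $\mu$ satisfies (C1). Condition (C2) is void if $m=\infty$. Otherwise Markov's inequality gives $\pr^\mu[R_k>(1+n^{-1/2})m\,|\,\cF_k]\le(1+n^{-1/2})^{-1}$, and successive conditioning yields the first term of $\alpha_n$. If $w<\infty$, then $\ex^\mu[\xi_k(m)^2|\cF_k]\le w$. So the first inequality in (C3) fails with probability at most $n^{-2}$. If the second one fails, then a sum of $n$ martingale differences, each bounded by $n^{1/8}$, exceeds $n^{3/4}$. The Azuma--Hoeffding inequality gives the last term of $\alpha_n$.

(ii) All statements below hold $\pr^\mu$-a.s.\ on survival. The null sets that we discard depend only on $\mu$.

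\emph{Step 1: the lattice.} For an integer $l\ge2$, the largest mass $p_l$ that $\mu$ gives to a residue class modulo $ld$ is less than $1$. The same bound $p_l$ holds for $\mu^{*z}$, $z\ge1$. Hence for $k\ge1$, on $\{Z_k>0\}$, the conditional probability given $\cF_k$ that $ld$ divides $Z_{k+1}-Z_1Z_k$ is at most $p_l$. It follows that the greatest common divisor of all these numbers is $d$, and finitely many of them already have this greatest common divisor. By (C1), for large $n$ every $\nu\in\widehat C_n$ satisfies $\Lambda_\nu\supset\Lambda_\mu$.

\emph{Step 2: reduction.} Fix $\varrho\in(1,m)$. By Lemma~\ref{lem:basic}(iv), $Z_k$ grows at least exponentially, and for large $n$,
\begin{equation}\label{eq:growth}
  Z_k/Z_{3n}\le\varrho^{-n},\qquad n\le k<2n .
\end{equation}
Suppose that there are $\nu_n\in\widehat C_n\setminus[U]$ for infinitely many $n$. Pass to a subsequence along which $c_n:=m_{\nu_n}\to m'$ and $w_{\nu_n}\to w'$ in $[0,\infty]$. Condition (C2) and Lemma~\ref{lem:basic}(iv) give $m'\ge m$. By Step 1 and case (b) of Lemma~\ref{lem:approx}, we must have $w'<\infty$. So (C3) yields, along the subsequence,
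\begin{equation}\label{eq:c3}
  |\xi_{3n}(c_n)|=O(n),\qquad\limsup_nQ_n(c_n)\le w'<\infty .
\end{equation}
We show that this leads to a contradiction.

\emph{Step 3: the case $w<\infty$.} By Chebyshev's inequality and the Borel--Cantelli lemma, $|\xi_k(m)|\le k$ for large $k$. In particular $R_k\to m$. By \eqref{eq:c3} we also have $R_{3n}/c_n\to1$, so $m'=m$. Moreover, by \eqref{eq:growth} and \eqref{eq:c3},
\[
  \xi_k(c_n)-\xi_k(m)=\sqrt{\frac{Z_k}{Z_{3n}}}\;\frac{R_k}{R_{3n}}\,\big(\xi_{3n}(c_n)-\xi_{3n}(m)\big)\longrightarrow0
\]
uniformly in $n\le k<2n$. Let $N$ be standard normal and $l\in\N$. The central limit theorem gives $\ex^\mu[\xi_k(m)^2\wedge l\,|\,\cF_k]\to\ex[(wN^2)\wedge l]$. The function $x\mapsto x^2\wedge l$ is Lipschitz, so the strong law for bounded martingale differences yields
\[
  w'\ge\lim_n\frac1n\sum_{k=n}^{2n-1}\big(\xi_k(m)^2\wedge l\big)=\ex[(wN^2)\wedge l].
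\]
Letting $l\to\infty$ we get $w'\ge w$. Now case (a) of Lemma~\ref{lem:approx} contradicts $\nu_n\notin[U]$.

\emph{Step 4: the case $w=\infty$.} We use the notation of Lemma~\ref{lem:lower}, with $z=Z_k$ throughout. Call an index $k$ \emph{low} if $R_k\le a_z-2\gamma b_z/\sqrt z$. By that lemma and the strong law for bounded martingale differences, the proportion of low indices in $[n,2n)$ has limit inferior at least $\gamma^2$.

For $n\le k<2n$, bound $Z_{3n+1}$ from below by $\sum_{i\le Z_{3n}}(X_{3n,i}\wedge L_z)$. Chebyshev's inequality gives, on $\{Z_{3n}>0\}$,
\[
  \pr^\mu\big[R_{3n}<a_z-n^2b_z/\sqrt{Z_{3n}}\;\big|\;\cF_{3n}\big]\le n^{-4}.
\]
These bounds are summable over all pairs $(n,k)$. Together with \eqref{eq:growth}, this shows that $R_{3n}\ge a_z-\gamma b_z/\sqrt z$ for all large $n$ and all $k\in[n,2n)$.

Let such a $k$ be low, and put $t:=\gamma b_z/(a_z\sqrt z)$. Then $t<1/2$ because $R_k>0$, and $R_k/R_{3n}\le(1-2t)/(1-t)\le1-t$. Consequently
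\[
  \xi_k(c_n)=\sqrt z\,\Big(1-\frac{R_k}{R_{3n}}\Big)+\sqrt{\frac{z}{Z_{3n}}}\;\frac{R_k}{R_{3n}}\,\xi_{3n}(c_n)
  \ \ge\ \gamma\,\frac{b_z}{a_z}-O(n\varrho^{-n/2}).
\]
The right-hand side tends to infinity uniformly over the low $k\in[n,2n)$. Hence $Q_n(c_n)\to\infty$, which contradicts \eqref{eq:c3}.
\end{proof}

\section{Proofs of Theorems \ref{thm:nec} and \ref{thm:char}}\label{sec:proofs}

We begin with necessary conditions that hold on arbitrary sets. The arguments for (i)--(iii) are the usual ones from the i.i.d.\ theory, adapted to allow for extinction.

\begin{lemma}\label{lem:nec}
Let $\cN\subset\cS$, and let $(\widehat T_n)$ be a weakly consistent estimator of a parameter $T$ on $\cN$.
\begin{itemize}
\item[(i)] $T$ is of Baire class one.
\item[(ii)] If $(\widehat T_n)$ is an honest lower bound, then $T$ is lower semicontinuous.
\item[(iii)] $(\widehat T_n)$ is robust on $\cN$ if and only if, whenever $\mu_i\to\mu$ in $\cN$ and $n_i\to\infty$,
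\begin{equation}\label{eq:rob}
  \pr^{\mu_i}\circ\widehat T_{n_i}^{-1}\longrightarrow\pi_\mu:=q_\mu\delta_0+(1-q_\mu)\delta_{T(\mu)}\quad\text{weakly}.
\end{equation}
In that case $T$ is continuous.
\item[(iv)] If $\mu,\nu\in\cN$ and $\nu$ is a modification of $\mu$, then $T(\nu)=T(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The functions $\mu\mapsto\tan\ex^\mu[\arctan\widehat T_n\,|\,Z_n>0]$ are continuous by Lemma~\ref{lem:basic}(ii), and they converge pointwise to $T$.

(ii) Suppose that $\mu_i\to\mu$ and $T(\mu_i)\le c<T(\mu)$. By Lemma~\ref{lem:basic}(ii),
\[
  \pr^\mu[\widehat T_n>c,\,Z_n>0]=\lim_i\pr^{\mu_i}[\widehat T_n>c,\,Z_n>0]\le\sup_{\nu\in\cN}\pr^\nu[\widehat T_n>T(\nu),\,Z_n>0].
\]
The left-hand side tends to $1-q_\mu>0$ and the right-hand side to $0$, a contradiction.

(iii) By consistency, $\pr^\mu\circ\widehat T_n^{-1}\to\pi_\mu$ for each $\mu$. So equicontinuity implies \eqref{eq:rob} and the continuity of $\mu\mapsto\pi_\mu$. Then $\int\arctan\,d\pi_\mu=(1-q_\mu)\arctan T(\mu)$ is continuous, and so is $T$ by Lemma~\ref{lem:basic}(iii). Conversely, if equicontinuity fails at $\mu$, there are $\mu_i\to\mu$ and $n_i$ such that the laws of $\widehat T_{n_i}$ under $\pr^{\mu_i}$ and $\pr^\mu$ stay a fixed distance apart. Lemma~\ref{lem:basic}(ii) forces $n_i\to\infty$, so \eqref{eq:rob} fails.

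(iv) On the event of positive probability in Lemma~\ref{lem:coupling}, the same sequence converges in probability to both $T(\mu)$ and $T(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $\mu\ne\nu$ in $\cN$ lie in the same fibre, and let $K$ be as in Lemma~\ref{lem:dense}. Then $K\subset\cN$ by solidity. As a closed subset of a fibre, $K$ is Polish. By Lemma~\ref{lem:nec}(i), the restriction of $T$ to $K$ has a point of continuity $\eta$. By Lemma~\ref{lem:dense}, $\eta$ is a limit of modifications of $\mu$ in $K$, and $T$ equals $T(\mu)$ at each of them by Lemma~\ref{lem:nec}(iv). Hence $T(\eta)=T(\mu)$. The set $K$ is symmetric in $\mu$ and $\nu$, so $T(\eta)=T(\nu)$ as well.
\end{proof}

The next lemma uses a category argument from descriptive set theory, related to the Vaught transform \cite{Vaught}; see \cite{deBrecht} for its use with open maps.

\begin{lemma}\label{lem:cover}
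Let $\cN$ be saturated, let $T$ be invariant and of Baire class one, and let $\eps>0$. Then there are open sets $U_i,V_i\subset\cS$ and numbers $t_i$, $i\in\N$, such that the sets $B_i:=[U_i]\setminus[V_i]$ cover $\cN$ and $|T-t_i|\le\eps$ on $B_i\cap\cN$.
\end{lemma}

\begin{proof}
Write $T=\lim_jT_j$ with $T_j$ continuous. For $t\in\mathbb Q$ and $J\in\N$ let
\[
  H=H_{t,J}:=\{\mu\in\cN:|T_j(\mu)-t|\le\eps\text{ for all }j\ge J\}.
\]
These sets are closed in $\cN$ and cover $\cN$, and $|T-t|\le\eps$ on $H$. For each such $H$ and each $U$ in a countable base of $\cS$, put $V:=U\setminus\overline H$, with the closure taken in $\cS$. Enumerate the resulting triples $(U,V,t)$.

If $\mu\in\cN$ belongs to $[U]\setminus[V]$, then its fibre contains a point of $\overline H$. That point lies in $\cN$ by saturation, hence in $H$. Invariance gives $|T(\mu)-t|\le\eps$. To see that the sets cover $\cN$, let $F\subset\cN$ be a fibre. By Baire's theorem in $F$, there are $H$ and $U$ with $\emptyset\ne F\cap U\subset H$. Then $F$ meets $U$ but not $V$.
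\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The conditions are necessary by Theorem~\ref{thm:nec} and Lemma~\ref{lem:nec}. For sufficiency we construct statistics $G_n$ that depend on $(Z_0,\dots,Z_{3n+1})$. The estimator at time $s\ge4$ is then $G_{\lfloor(s-1)/3\rfloor}$ on $\{Z_s>0\}$, and it is $0$ in all other cases. Note that, by saturation and invariance,
\begin{equation}\label{eq:values}
  T([U]\cap\cN)=T(U\cap\cN)\qquad\text{for every }U\subset\cS .
\end{equation}

(i) Let $U$ be open. Almost surely on survival, for all large $n$, the inclusion $\widehat C_n\subset[U]$ holds if and only if $\mu\in[U]$. This follows from Theorem~\ref{thm:conf}(ii) if $\mu\in[U]$, and from Theorem~\ref{thm:conf}(i) otherwise.

For $l\in\N$ apply Lemma~\ref{lem:cover} with $\eps=2^{-l}$. Let $G_n^{(l)}:=t_i$ for the least $i\le n$ such that $\widehat C_n\subset[U_i]$ and $\widehat C_n\not\subset[V_i]$, and let $G_n^{(l)}:=0$ if there is none. Almost surely on survival, this index is eventually the least $i$ with $\mu\in B_i$. Hence $|G_n^{(l)}-T(\mu)|\le2^{-l}$ for large $n$.

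Let $l_n$ be the largest $l\le n$ such that $|G_n^{(j)}-G_n^{(l)}|\le2^{1-j}$ for all $j\le l$, and put $G_n:=G_n^{(l_n)}$. Every fixed $l$ eventually satisfies this condition. Then $l_n\ge l$, and so $|G_n-T(\mu)|\le2^{1-l}+2^{-l}$. This proves strong consistency.

(ii) Let $G_n:=\inf\{T(\nu):\nu\in\widehat C_n\cap\cN\}$, with $G_n:=0$ if the set is empty. By Theorem~\ref{thm:conf}(i), $\pr^\mu[G_n>T(\mu)]\le\alpha_n$ for all $\mu\in\cN$. So the bound is honest, and a.s.\ $G_n\le T(\mu)$ for large $n$. Given $\eps>0$, choose an open $U\ni\mu$ with $T\ge T(\mu)-\eps$ on $U\cap\cN$. Theorem~\ref{thm:conf} and \eqref{eq:values} show that $G_n\ge T(\mu)-\eps$ for large $n$, a.s.\ on survival.

(iii) Let $J_n$ be the least $J\le n$ for which $\cN\cap\widehat C_J\cap\dots\cap\widehat C_n$ is non-empty. Pick $\widehat\nu_n$ in this set and put $G_n:=T(\widehat\nu_n)$. If there is no such $J$, put $G_n:=0$. Fix $\mu\in\cN$, $\eps>0$ and an open $U\ni\mu$ with $|T-T(\mu)|\le\eps$ on $U\cap\cN$. By Theorem~\ref{thm:conf}, a.s.\ on survival, $\widehat\nu_n$ is eventually defined and lies in $\widehat C_n\subset[U]$. In view of \eqref{eq:values}, this gives strong consistency.

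For robustness, use Theorem~\ref{thm:conf}(ii) to choose $J$ such that
\[
  \sum_{j\ge J}\alpha_j<\eps\qquad\text{and}\qquad\pr^\mu\big[Z_{3J+1}>0,\ \widehat C_J\not\subset[U]\big]<\eps .
\]
By Lemma~\ref{lem:basic}(ii), the second inequality also holds under $\pr^\nu$ for all $\nu\in\cN$ close to $\mu$. With $\pr^\nu$-probability at least $1-\eps$ we have $\nu\in\widehat C_j$ for all $j\ge J$. In that case $J_n\le J$, and hence $\widehat\nu_n\in\widehat C_J$, for all $n\ge J$. Therefore, for all $\nu\in\cN$ close to $\mu$ and all $n\ge J$,
\[
  \pr^\nu\big[Z_{3n+1}>0,\ |G_n-T(\mu)|>\eps\big]\le2\eps .
\]
Together with Lemma~\ref{lem:basic}(iii), this proves \eqref{eq:rob}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:left}]
The estimator of $m_\mu$ on $\cS^1$ from the proof of Theorem~\ref{thm:char}(ii) converges to $m_\mu$ and is eventually at most $m_\mu$, a.s.\ on survival. If $g$ is left-continuous, extend it by $0$ and apply it to this estimator.

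Conversely, suppose that $g(m_\mu)$ can be estimated, and let $m_n\uparrow m$ in $(1,\infty)$. Choose laws with $\theta(\mu)=(m,\infty,\N_0)$ and $\theta(\nu_n)=(m_n,\infty,\N_0)$. By Lemma~\ref{lem:cover}, $\mu$ lies in a set $[U]\setminus[V]$ on whose intersection with $\cS^1$ the parameter varies by at most $2\eps$. By case (b) of Lemma~\ref{lem:approx}, $\nu_n\in[U]$ for large $n$. No $\nu_n$ lies in $[V]$, since otherwise the same lemma, applied to the constant sequence $\mu$, would give $\mu\in[V]$. Hence $|g(m_n)-g(m)|\le2\eps$ for large $n$.

The proof for $h$ is the same. One uses the lower bound for $\sigma_\mu^2$ on $\cS^2$, the fibres $(2,v,\N_0)$ and $(2,v_n,\N_0)$ with $v_n\uparrow v$, and case (a) of Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
(i) Let $\mu,\nu\in\cN$ have the same mean and lattice, and let $w_\mu\le w_\nu$. Lemma~\ref{lem:approx}, applied to the constant sequence $\nu$, shows that $\mu$ lies in the closure of the fibre of $\nu$. As $T$ is invariant and continuous, $T(\mu)=T(\nu)$.

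(ii) Suppose that $T$ has such an estimator. Let $\mu_i\to\mu$ in $\cS^1$ with $m_{\mu_i}\to m_\mu$. Then the identity function is uniformly integrable with respect to the laws $\mu,\mu_1,\mu_2,\dots$. By \cite[Theorem 2.4(i)]{SSZ}, $(\widehat m_n)$ is robust on every set of supercritical laws with this property. So Lemma~\ref{lem:nec}(iii) gives $T(\mu_i)\to T(\mu)$. By Theorem~\ref{thm:nec}, $T$ has a constant value $g(m)$ on the fibre $(m,\infty,\N_0)$. By Lemma~\ref{lem:approx}, every $\mu\in\cS^1$ with mean $m$ is a limit of laws in this fibre. Hence $T(\mu)=g(m_\mu)$. Taking Poisson laws for $\mu_i$ and $\mu$ shows that $g$ is continuous.

Conversely, let $g$ be continuous on $(1,\infty)$ and $0$ on $[0,1]$. Then $g(\widehat m_n)$ is consistent because $\widehat m_n$ is. Since $g$ is continuous at $0$ and at $m_\mu$, property \eqref{eq:rob} passes from $\widehat m_n$ to $g(\widehat m_n)$ by the continuous mapping theorem.
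\end{proof}

\section{Singular laws within a fibre}\label{sec:sing}

We finally show that the classical comparison of two laws breaks down in every non-trivial fibre. In particular, Theorem~\ref{thm:nec} does not hold for arbitrary sets $\cN$.

\begin{proposition}\label{prop:sing}
Let $F$ be a fibre with more than one element, and let $\mu\in F$. For all $\nu$ in a dense $G_\delta$ subset of $F$, the laws of $(Z_n)$ under $\pr^\mu$ and $\pr^\nu$ are mutually singular on survival, and every parameter on $\{\mu,\nu\}$ has a weakly consistent estimator.
\end{proposition}

\begin{proof}
For $\nu\in\cS$ let $p_n^\nu$ be the probability mass function of $(Z_1,\dots,Z_n)$ under $\pr^\nu$, and put
\[
  \Psi_n(\nu):=\sum_{x\in\N^n}\min\{p_n^\mu(x),p_n^\nu(x)\}.
\]
The functions $\Psi_n$ are continuous and decrease in $n$, so their limit $\Psi$ is upper semicontinuous. If $\Psi(\nu)=0$, both conclusions hold. Indeed, a common minorant of the two laws on the surviving paths has mass at most $\Psi(\nu)$. Also, the rule that selects the law with the larger likelihood errs on $\{Z_n>0\}$ with probability at most $\Psi_n(\nu)$.

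By Example~\ref{ex:lsc}, $\arctan\sigma^2_\nu$ has a consistent estimator on $\cS$. Hence $\Psi$ vanishes on
\[
  D:=\{\nu\in\overline F:\sigma_\nu^2<\sigma_\mu^2\}.
\]
We claim that every $\eta\in F$ is a limit of points of $D$. If $\sigma_\mu^2=\infty$, use the conditioned laws $\eta[\,\cdot\,|[0,L]]$ with $L\to\infty$. They belong to $\overline F$ by case (b) of Lemma~\ref{lem:approx}. If $\sigma_\mu^2<\infty$, let $\beta$ be the unique law on $\Lambda_\mu$ with mean $m_\mu$ and minimal variance. This variance is less than $\sigma^2_\mu$, because $F$ has more than one element. By case (a) of Lemma~\ref{lem:approx}, the laws $(1-\eps)\eta+\eps\beta$, $0<\eps<1$, belong to $D$. This proves the claim.

It follows that, for each $l\in\N$, the open set $\{\Psi<1/l\}$ is dense in $\overline F$, so its intersection with $F$ is open and dense in $F$. By Baire's theorem, $F\cap\{\Psi=0\}$ is a dense $G_\delta$ subset of $F$.
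\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} Athreya, K.B. and Ney, P.E. (1972). {\it Branching processes}. Springer, Berlin.
\bibitem{BSGM} Boeken, P., Skapinakis, E., Genin, K. and Mooij, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
\bibitem{BHK} Braunsteins, P., Hautphenne, S. and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.
\bibitem{Cuevas} Cuevas, A. (1988). Qualitative robustness in abstract inference. {\it Journal of Statistical Planning and Inference}, 18, 277--289.
\bibitem{deBrecht} de Brecht, M. (2013). Quasi-Polish spaces. {\it Annals of Pure and Applied Logic}, 164, 356--381.
\bibitem{DP} Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. {\it Annals of Statistics}, 22, 106--117.
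\bibitem{Dion} Dion, J.-P. (1975). Estimation of the variance of a branching process. {\it Annals of Statistics}, 3, 1183--1187.
\bibitem{Donoho} Donoho, D.L. (1988). One-sided inference about functionals of a density. {\it Annals of Statistics}, 16, 1390--1420.
\bibitem{GK} Genin, K. and Kelly, K.T. (2017). The topology of statistical verifiability. arXiv:1707.09378.
\bibitem{Guttorp} Guttorp, P. (1991). {\it Statistical inference for branching processes}. Wiley, New York.
\bibitem{Hampel} Hampel, F.R. (1971). A general qualitative definition of robustness. {\it Annals of Mathematical Statistics}, 42, 1887--1896.
\bibitem{Harris} Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proceedings of the Cambridge Philosophical Society}, 56, 13--20.
\bibitem{Heyde1970} Heyde, C.C. (1970). Extension of a result of Seneta for the super-critical Galton--Watson process. {\it Annals of Mathematical Statistics}, 41, 739--742.
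\bibitem{Heyde1974} Heyde, C.C. (1974). On estimating the variance of the offspring distribution in a simple branching process. {\it Advances in Applied Probability}, 6, 421--433.
\bibitem{Kechris} Kechris, A.S. (1995). {\it Classical descriptive set theory}. Springer, New York.
\bibitem{LS} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\it Annals of Mathematical Statistics}, 31, 140--150.
\bibitem{Lindvall} Lindvall, T. (1992). {\it Lectures on the coupling method}. Wiley, New York.
\bibitem{Lockhart} Lockhart, R. (1982). On the non-existence of consistent estimates in Galton--Watson processes. {\it Journal of Applied Probability}, 19, 842--846.
\bibitem{SSZ} Schuhmacher, D., Sturm, A. and Z\"ahle, H. (2014). On qualitative robustness of the Lotka--Nagaev estimator for the offspring mean of a supercritical Galton--Watson process. arXiv:1409.4274.
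\bibitem{Vaught} Vaught, R. (1974). Invariant sets in topology and logic. {\it Fundamenta Mathematicae}, 82, 269--294.
\bibitem{WW} Wei, C.Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. {\it Annals of Statistics}, 18, 1757--1773.
\end{thebibliography}

\end{document}
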